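# Leave-one-out rankings by critical weight norm can look significant on pure noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble modeling predicts whether a threshold-linear neuron will respond to a stimulus. It scores each prediction by a critical weight norm, the smallest norm at which the prediction could be overturned. The approach has been tested by holding out one stimulus at a time and observing that correct predictions collect at the top of the ranking. Here we ask what this test returns when there is nothing to predict. We show that on any data set the model can fit, every silent response that is predicted to be strictly subthreshold outranks every error. For generic inputs with sign-symmetric silent patterns, the number of these guaranteed successes is exactly binomial. We then solve the test in large networks with Gaussian inputs, the Euclidean norm, and a fixed number $\alpha<1$ of patterns per synapse. For every such $\alpha$, responses that are independent of the inputs receive an exponentially *smaller* nominal chance probability than responses generated by the model itself. In the same limit, when new stimuli share one training set, the critical norm orders them asymptotically as the input drive does. Finally, we characterize the binary prediction rules that admit perfect spurious rankings, and we bound how much of the reported success in larval zebrafish was guaranteed in advance.

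## I. INTRODUCTION

Many patterns of synaptic connectivity can generate the same neuronal activity. A theorist may select one by optimization, or may look for features shared by an ensemble of solutions. Biswas and Fitzgerald developed the second strategy for threshold-linear networks [1]. Biswas, Li, Chalyshkan, Kubo and Fitzgerald extended it to correlated patterns, general quadratic costs, and predictions of activity [2]. Their central quantity, $W$-critical, is the weight norm below which all solutions agree on a prediction. Related notions of agreement appear in selective classification [3] and predictive multiplicity [4].

Ref. [2] tested this idea in the zebrafish pretectum. Each of eight responses of a neuronal population was predicted from the other seven, and the predictions were ranked by $W$-critical. Correct predictions came first far more often than a random ordering would allow, with median chance probabilities of 7.1% and 3.6% in two data sets. The ranking also outperformed one based on the input drive of the minimum norm model. Curiously, it succeeded even in the data set where the predictions were less accurate than always guessing silence. This suggests a question: *how well would the ranking do if the responses had nothing to do with the inputs?*

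Pooling scores across the folds of a cross-validation is known to introduce bias [5–7]. The established mechanism is that removing an example shifts the class frequencies of the training set. This usually lowers measured performance, although a dummy score built from those frequencies can separate the two classes perfectly [6, 7]. The effect we find is different. It separates right predictions from wrong ones, and it does so even among stimuli with identical responses, whose training sets have identical class frequencies.

Our analysis rests on three observations. First, the critical values of all folds can be compared with one common number, the minimum cost of fitting the full data set. Second, reversing the signs of silent input patterns runs through every possible set of active constraints exactly once. This is an instance of a known property of linear complementarity problems [8], and it gives exact probabilities at finite size. Third, in a large Gaussian network, the drives allowed by a bounded ensemble form an almost symmetric interval whose width hardly depends on the new stimulus. This lets us solve the ranking without identifying the active constraints.

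Section II gives a toy example, and Section III states the problem. Sections IV and V treat finite linear and threshold-linear networks. Section VI solves large networks, and Section VII considers other prediction rules. Section VIII returns to the zebrafish results. The longer proofs are in the appendices.

## II. A SIMPLE ILLUSTRATIVE PROBLEM

Consider a neuron $y=\Phi(x\cdot w)$, where $\Phi(s)=\max(s,0)$, and three patterns,
$$
x^1=(1,0,0),\quad x^2=(a,1,0),\quad x^3=(b,0,1),\qquad (y^1,y^2,y^3)=(1,0,0).
$$
If we hold out the second pattern, the minimum norm solution is $(1,0,-\Phi(b))$. It gives that pattern the drive $a$, so the prediction is right for $a<0$ and wrong for $a>0$. Bringing the drive to threshold requires the second weight to equal $-a$. The third pattern behaves in the same way, so
$$
W_{\mathrm{cr},2}^2=1+a^2+\Phi(b)^2,\qquad W_{\mathrm{cr},3}^2=1+\Phi(a)^2+b^2 .
$$

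Now suppose that one prediction is right and the other is wrong, say $a<0<b$. Then
$$
W_{\mathrm{cr},2}^2-W_{\mathrm{cr},3}^2=a^2>0 .
$$
The right prediction wins, however weak its drive and however strong the drive of the wrong one. If the signs of $a$ and $b$ are set by coin tosses, each prediction is a blind guess, and yet the two are never misordered.

Neither critical value uses its own held-out response. Each does use the response held out from the other, and comparing them exposes this information.

## III. GENERAL PROBLEM

As in Ref. [2], let $x^1,\dots,x^P\in\mathbb R^N$ be linearly independent input patterns with responses $y^\mu\ge0$. We call a pattern *silent* if $y^\mu=0$, and we write $S$ for the number of silent patterns. The drives compatible with a response form the set
$$
I(y)=\{y\}\ \text{ for } y>0,\qquad I(0)=(-\infty,0].
$$
The solution space is $K=\{w: x^\mu\cdot w\in I(y^\mu)\text{ for all }\mu\}$. Dropping pattern $\nu$ gives a larger space $K_\nu$.

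Let $Q:\mathbb R^N\to\mathbb R$ be a strictly convex cost that tends to infinity with $\|w\|$. This includes every positive definite quadratic cost. Let $Q_{\min}$ be its minimum on $K$, and let $w_\nu$ be its minimizer on $K_\nu$. The held-out drive and the critical cost are
$$
d^\nu=x^\nu\cdot w_\nu,\qquad Q_{\mathrm{cr},\nu}=\min\{Q(w):w\in K_\nu,\ x^\nu\cdot w=0\}.
$$
For $Q=\|w\|^2$, the critical cost is $W_{\mathrm{cr},\nu}^2$. The neuron is predicted to respond when $d^\nu>0$.

We rank the predictions by decreasing critical cost, breaking ties by index. Let $T$ be the total number of correct predictions, and let $E$ be the number that precede the first error. Ref. [2] assigns this outcome the chance probability
$$
p=\binom TE\Big/\binom PE=\prod_{j=0}^{E-1}\frac{T-j}{P-j}. \tag{1}
$$
This is the probability that a uniformly random ordering begins with at least $E$ correct predictions. We call it the *nominal* chance probability. Our goal is to find how $E$ and $p$ actually behave.

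## IV. RANKINGS IN A LINEAR THEORY

The mechanism is easiest to see for a linear neuron with $Q=\|w\|^2$. Let $x^\nu_\perp$ be the component of $x^\nu$ orthogonal to the other patterns. The cheapest way to change the held-out drive is to move along $x^\nu_\perp$. Moving the drive to zero, or to the observed response, gives
$$
W_{\mathrm{cr},\nu}^2=\|w_\nu\|^2+\frac{(d^\nu)^2}{\|x^\nu_\perp\|^2},\qquad
W_{\min}^2=\|w_\nu\|^2+\frac{(y^\nu-d^\nu)^2}{\|x^\nu_\perp\|^2}.
$$
Eliminating the baseline $\|w_\nu\|^2$, we find
$$
W_{\mathrm{cr},\nu}^2=W_{\min}^2+\frac{(d^\nu)^2-(y^\nu-d^\nu)^2}{\|x^\nu_\perp\|^2}. \tag{2}
$$
The first term is the same in every fold. Ranking by $W$-critical is therefore identical to ranking by a score that explicitly subtracts the squared error of the held-out prediction.

## V. THRESHOLD-LINEAR NETWORKS

### A. An ordering that holds for all data

With a threshold, the penalty in Eq. (2) becomes an exact sorting rule.

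**Theorem 1.** *In the setting of Section III, the critical costs satisfy the following relations.*

| Response | Held-out drive | Prediction | Critical cost |
|---|---|---|---|
| $y^\nu=0$ | $d^\nu<0$ | right | $Q_{\mathrm{cr},\nu}>Q_{\min}$ |
| $y^\nu>0$ | $d^\nu\ge y^\nu$ | right | $Q_{\mathrm{cr},\nu}>Q_{\min}$ |
| $y^\nu=0$ | $d^\nu>0$ | wrong | $Q_{\mathrm{cr},\nu}=Q_{\min}$ |
| $y^\nu>0$ | $d^\nu\le0$ | wrong | $Q_{\mathrm{cr},\nu}<Q_{\min}$ |

*In particular, every member of $A=\{\nu:y^\nu=0,\ d^\nu<0\}$ outranks every error, so $E\ge|A|$.*

*Proof.* Define
$$
F_\nu(s)=\min\{Q(w):w\in K_\nu,\ x^\nu\cdot w=s\}.
$$
The minima are attained, $K_\nu$ is convex, and $Q$ is strictly convex. Hence $F_\nu$ is strictly convex, with its minimum at $s=d^\nu$. By definition,
$$
Q_{\mathrm{cr},\nu}=F_\nu(0),\qquad Q_{\min}=\min_{s\in I(y^\nu)}F_\nu(s). \tag{3}
$$
In the first row, $Q_{\min}=F_\nu(d^\nu)<F_\nu(0)$. In the second, $F_\nu$ strictly decreases on $[0,y^\nu]$. In the third, it strictly decreases on $(-\infty,0]$, so $Q_{\min}=F_\nu(0)$. In the fourth, it strictly increases on $[0,y^\nu]$. ∎

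The proof also works for linearly dependent patterns, provided that $K$ is nonempty and infinite critical costs are allowed.

The table omits two kinds of correct prediction. A silent pattern with $d^\nu=0$ ties at $Q_{\min}$. An underestimated response, $0<d^\nu<y^\nu$, can fall on either side.

### B. Exact probabilities at finite size

How large is $A$ when the silent patterns carry no information about their own signs?

**Theorem 2.** *Fix the responses, and let $Q$ also be differentiable. Suppose that the joint distribution of the inputs is unchanged when any one silent pattern changes sign. Suppose also that, almost surely, the patterns are linearly independent and no silent pattern has $d^\nu=0$. Then $A$ is uniformly distributed over the subsets of the silent patterns. Consequently $|A|\sim\mathrm{Binomial}(S,\tfrac12)$, and*
$$
\Pr\left[p\le e^{-3S^2/(16P)}\right]\ge1-2e^{-S/8}. \tag{4}
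$$

*Proof.* Condition on the silent patterns up to sign, and on all other patterns. The $2^S$ choices of signs are equally likely. It suffices to show that $A$ determines the signs, since an injection between two sets of size $2^S$ is a bijection. The argument is of the kind used in Ref. [8].

Let $w$ minimize $Q$ on $K$. If $\nu\in A$, then $w=w_\nu$, so $x^\nu\cdot w<0$. If $\nu$ is silent and outside $A$, the proof of Theorem 1 gives $x^\nu\cdot w=0$. Slack constraints can be dropped from a convex problem, so $w$ minimizes $Q$ on
$$
\{w':x^\mu\cdot w'=y^\mu\text{ for all }\mu\notin A\}.
$$
This affine space does not depend on the signs. Thus $A$ determines $w$, and the inequality $x^\nu\cdot w<0$ determines the sign of each pattern in $A$.

For the remaining signs, the Karush–Kuhn–Tucker conditions give
$$
\nabla Q(w)=\sum_{\mu\notin A}\lambda_\mu x^\mu,
$$
with $\lambda_\nu\le0$ for silent $\nu$. If $\lambda_\nu=0$, then $w$ is also optimal on $K_\nu$, which gives the excluded value $d^\nu=0$. Hence $\lambda_\nu<0$. The expansion is unique by linear independence, so this inequality determines the sign of $x^\nu$.

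Finally, there are at least $S-|A|$ errors. Eq. (1) and Theorem 1 give
$$
p\le(T/P)^E\le\exp\left[-|A|\,(S-|A|)/P\right].
$$
By Hoeffding's inequality, $|A|$ lies between $S/4$ and $3S/4$ with probability at least $1-2e^{-S/8}$. This proves Eq. (4). ∎

The effect is already large with eight stimuli. Take $Q=\|w\|^2$ and a neuron that responds to just one of them. Holding out that stimulus gives $w_\nu=0$, and hence an error. If no silent drive vanishes, all correct predictions belong to $A$, so
$$
E=T=|A|,\qquad p=1\Big/\binom8T. \tag{5}
$$
*The ranking of such a neuron is always perfect.* For independent centered Gaussian inputs, $T\sim\mathrm{Binomial}(7,\tfrac12)$. We have $p<0.05$ exactly when $2\le T\le6$, which happens with probability $119/128\approx93\%$.

## VI. LARGE NETWORKS

### A. The limiting ranking

We now take $Q=\|w\|^2$ and let $P/N\to\alpha\in(0,1)$. The pairs $(x^\mu,y^\mu)$ are independent copies of
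$$
x=(U,G)/\sqrt N,\qquad y=Y. \tag{6}
$$
Here $k\geq 0$ is fixed, and $(U,Y)\in\mathbb R^k\times[0,\infty)$ has a fixed distribution with finite second moments and $0<\Pr(Y=0)<1$. The vector $G\in\mathbb R^{N-k}$ is standard Gaussian and independent of $(U,Y)$. This class includes pure noise, responses generated by a noisy or noiseless teacher neuron, and a constant bias input.

For an independent standard Gaussian $Z$, define
$$
\Lambda(m,\sigma)=\mathbb E\,\operatorname{dist}\big(m\cdot U+\sigma Z,\ I(Y)\big)^2 .
$$
Appendix A shows that $\sigma^2=\alpha\Lambda(m,\sigma)$ has a unique nonnegative root $\sigma(m)$. It also shows that $\|m\|^2+\sigma(m)^2$ has a unique minimizer $m_*$, and that $\sigma_*=\sigma(m_*)$ is positive. The variable
$$
D=m_*\cdot U+\sigma_*Z
$$
will describe a typical held-out drive.

**Theorem 3.** *In the model (6), with $Q=\|w\|^2$ and $P/N\to\alpha\in(0,1)$, the following limits hold in probability:*
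$$
\begin{aligned}
T/P&\to t=\Pr(Y=0,\,D<0)+\Pr(Y>0,\,D>0),\\
E/P&\to r=\Pr(Y=0,\,D<0)+\Pr(Y>0,\,D>Y/2),\\
-\frac1P\ln p&\to J(r,t)=\int_0^r\ln\frac{1-s}{t-s}\,ds>0 .
\end{aligned}\tag{7}
$$
*If the same predictions are ranked by $|d^\nu|$, or by the excess cost $W_{\mathrm{cr},\nu}^2-\|w_\nu\|^2$, then $E/P\to0$ in probability.*

The proof is in Appendix A. Both signatures reported in Ref. [2], a small nominal probability and an advantage over the drive, thus occur in every model of this class.

### B. Noise looks more significant than the true model

One might hope that $p$, although miscalibrated, is at least smaller when the model is right. We compare two models with inputs $x\sim\mathcal N(0,I_N/N)$:

- In the *teacher* model, $y=\Phi(x\cdot w^*)$ for a fixed vector with $\|w^*\|^2=N$.
- In the *noise* model, $y$ has the same distribution but is independent of $x$.

After a rotation, these are the cases $k=1$ and $k=0$ of Eq. (6).

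For noise, $\Lambda=\frac12+\frac34\sigma^2$. Writing $\sigma_0$ for $\sigma_*$ in this model, we obtain
$$
\sigma_0^2=\frac{2\alpha}{4-3\alpha},\qquad t=\frac12,\qquad r=\frac14+\frac{\arctan2\sigma_0}{2\pi}. \tag{8}
$$

For the teacher, let $\theta$ be the limiting angle between the fitted and true weights, so that $\cot\theta=m_*/\sigma_*$. Appendix B shows that $(m,\sigma)=(m_*,\sigma_*)$ satisfies
$$
m=\frac\alpha2\Big(1+\frac\sigma\pi\Big),\qquad
\sigma^2=\frac\alpha2\Big[(1-m)^2+\sigma^2+\frac{(m^2+\sigma^2)\theta-m\sigma}{\pi}\Big]. \tag{9}
$$

**Theorem 4.** *For every $\alpha\in(0,1)$, the exponents (7) of these two models satisfy*
$$
J_{\mathrm{noise}}>J_{\mathrm{teacher}} .
$$

Destroying the relation between inputs and responses therefore makes the nominal probability exponentially smaller. At $\alpha=1/2$, the formulas give the following approximate values.

| Model | Fraction correct, $t$ | Fraction before first error, $r$ | Exponent, $J$ |
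|---|---|---|---|
| Teacher | 0.69 | 0.52 | 0.31 |
| Noise | 0.50 | 0.39 | 0.41 |

Noise produces more errors, which makes a long error-free run look more surprising under Eq. (1). Theorem 1 keeps those errors out of the run regardless.

### C. New stimuli with a common training set

An experimenter who uses the theory will usually fit one data set and then rank several new stimuli. The baseline cost is then the same for every prediction.

**Theorem 5.** *Under the assumptions of Theorem 3, fit $P$ patterns and rank $P$ independent new patterns by $W$-critical. Let $E$ and $p$ now refer to this ranking.*

*(a) Fix $\varepsilon>0$. With probability tending to one, every pair of new patterns whose absolute drives differ by a factor greater than $1+\varepsilon$ is ranked in the order of those drives.*

*(b) In the teacher model, $\ln E/\ln P\to\cos^2\theta<1$ in probability.*

*(c) In the noise model, condition on any training set with a positive response. Then, at finite size, $\Pr(E\ge j)=2^{-j}$ for $0\le j\le P$, and $\Pr(p\le u)\le u$ for $0\le u\le1$.*

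The proof is in Appendix A. At $\alpha=1/2$, a correctly specified model makes about $P^{0.30}$ predictions on new stimuli before its first error. Pure noise, evaluated by leave-one-out ranking, makes about $0.39P$.

## VII. GENERALIZATION: OTHER PREDICTION RULES

Which property of ensemble modeling permits such rankings? There is a complete answer when the responses are binary labels $b\in\{0,1\}^P$. A *leave-one-out rule* guesses each $b_\nu$ from the other labels, and a *blind score* assigns a number to that guess from the same information. Both may depend arbitrarily on the fixed inputs. On uniformly random labels, every guess is right with probability one half.

**Theorem 6.** *For a deterministic leave-one-out rule, the following are equivalent.*

*(i) Some blind score ranks every right guess strictly above every wrong guess, on every labeling.*

*(ii) There is a cost $C:\{0,1\}^P\to\mathbb R$ such that the rule always chooses the strictly cheaper of the two completions of the observed labels.*

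*When (ii) holds, the cost of the rejected completion is such a score.*

*Proof.* Assume (ii), and let $b$ be the true labeling. A wrong guess rejects $b$, so its score is $C(b)$. A right guess rejects a labeling that costs more than $b$. This proves (i).

Conversely, represent the rule as an orientation of the hypercube, as in one-inclusion graphs and hat guessing games [9]. Each edge joins two completions, points toward the chosen one, and carries the score of that guess. At a vertex $b$, incoming edges are right guesses and outgoing edges are wrong guesses. By (i), scores strictly decrease along directed paths, so there is no directed cycle. Let $C(b)$ be the length of the longest directed path starting at $b$. This cost strictly decreases along every edge, which proves (ii). ∎

Thus any rule that minimizes a cost over binary labelings without ties, and reports the cost of the alternative as its confidence, appears to know exactly which of its guesses are right.

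## VIII. APPLICATION TO THE ZEBRAFISH PREDICTIONS

Theorem 1 makes no statistical assumptions, so it applies directly to the analyses of Ref. [2]. We use only their published counts, and we assume that no silent pattern had exactly zero held-out drive.

The tabulated probabilities determine how many correct predictions followed the first error. All populations had $P=8$ and $E\ge3$. Enumerating Eq. (1) in this range shows that:

- $p=0.018$ or $0.036$ implies $T-E=0$;
- $p=0.071$, $0.107$ or $0.25$ implies $T-E=1$;
- $p=0.21$ implies $T-E=2$.

Also, $|A|$ is at least $T$ minus the number of positive responses. Summing over populations gives the following totals.

| | Optokinetic | Optomotor |
|---|---|---|
| Predictions | 88 | 128 |
| Silent responses | 63 | 78 |
| Correct predictions | 55 | 94 |
| Correct before the first error | 45 | 91 |
| Guaranteed that position by Theorem 1 | at least 30 | at least 44 |

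Given which predictions were right, at least two thirds of the optokinetic ranking successes were automatic. The response types FSP and BSP each respond to a single stimulus [10], so their perfect rankings follow from Eq. (5). They account for two of the three smallest optokinetic probabilities.

These conclusions concern the test, and they do not show that the circuit model is wrong. The overall accuracy $T$ does not depend on the ranking. Moreover, at least $91-78=13$ of the leading optomotor predictions were positive responses, whose position depends on the predicted amplitude. The recorded inputs are nonnegative, so Theorems 2–5 do not supply corrected probabilities for these data.

## IX. DISCUSSION

A critical cost has two parts: the cost of fitting the training data, and the extra cost of overturning a prediction. Across leave-one-out folds, the first part is low when the omitted response would have been expensive to fit. It therefore reveals the prediction error. In large Gaussian networks, this is enough to make noise look more significant than data generated by the model.

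Comparisons that share one training set do not have this problem. They include the ranking of synapses onto a neuron, which is the main purpose of Refs. [1, 2]. Theorem 5(a) also leaves room for real gains on structured inputs. In the linear theory, the excess cost $(d^\nu)^2/\|x^\nu_\perp\|^2$ discounts stimuli that lie far from those already seen. Those distances are nearly equal in the Gaussian model, but they need not be in an experiment.

There are several ways to repair the activity test. One can hold out a block of stimuli together, as in Theorem 5. One can permute the responses and repeat the whole calculation, which gives a valid test of the hypothesis that responses are exchangeable given the inputs. Theorem 4 warns against using $p$ as the statistic in that test. Finally, one can rank by the excess cost, which resembles the disbelief index of selective classification [3]. Theorem 3 shows that this removes the run of order $P$. We have not shown that it makes Eq. (1) valid.

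## APPENDIX A: PROOFS FOR LARGE NETWORKS

All limits of random variables are in probability. We will repeatedly use the fact that the minimum norm point $w'$ of a closed convex set satisfies
$$
\|w-w'\|^2\le\|w\|^2-\|w'\|^2 \tag{A1}
$$
for every $w$ in that set.

Let $K'$ be the solution space of at most $P$ patterns, with minimum norm point $w'$. The cost of changing the drive of a pattern $x$ by $\tau$ is
$$
\Delta_x(\tau)=\min\{\|w\|^2-\|w'\|^2:\ w\in K',\ x\cdot(w-w')=\tau\}.
$$
Let $x_\perp$ be the component of $x$ orthogonal to the training patterns. Since $w'$ lies in their span, Eq. (A1) and a move along $x_\perp$ give
$$
\tau^2/\|x\|^2\le\Delta_x(\tau)\le\tau^2/\|x_\perp\|^2. \tag{A2}
$$

We can couple the pattern (6) to $\xi\sim\mathcal N(0,I_N/N)$ so that they differ only in the first $k$ coordinates. Finite second moments imply that, for each $\delta>0$,
$$
\Pr(\|x-\xi\|>\delta)=o(1/N). \tag{A3}
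$$
In particular, $\|x\|^2\to1$. If $x$ is independent of $P-O(1)$ training patterns, then also $\|x_\perp\|^2\to1-\alpha$.

### 1. The minimum norm solution

The function $\sqrt\Lambda$ is jointly convex, Lipschitz in $m$, and 1-Lipschitz in $\sigma$. Hence $\sqrt{\alpha\Lambda}-\sigma$ decreases in $\sigma$ at a rate of at least $1-\sqrt\alpha$. It has a unique nonnegative zero $\sigma(m)$, which is convex and Lipschitz in $m$. The minimizer $m_*$ therefore exists and is unique.

Suppose that $\sigma_*=0$. Then $m_*\ne0$, because $\Pr(Y>0)>0$. Replacing $m_*$ by $(1-\delta)m_*$ lowers $\|m\|^2$ at first order in $\delta$, while $\sigma(m)^2=O(\delta^2)$. This contradicts optimality, so $\sigma_*>0$.

**Lemma 1.** *Write the minimum norm solution as $\sqrt N(m_N,v_N)$, with $m_N\in\mathbb R^k$. Then $(m_N,\|v_N\|)\to(m_*,\sigma_*)$.*

*Proof.* We use the convex Gaussian min-max theorem [11] in the following form. Let the matrix $\mathbf G$ and the vectors $z,z'$ have independent standard Gaussian entries. Let $V,L$ be compact convex sets, and let $\psi$ be continuous and convex-concave. Put
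$$
\begin{aligned}
M&=\min_{v\in V}\max_{\lambda\in L}\ \big[\lambda\cdot\mathbf Gv+\psi(v,\lambda)\big],\\
M'&=\min_{v\in V}\max_{\lambda\in L}\ \big[\|v\|\,z\cdot\lambda+\|\lambda\|\,z'\cdot v+\psi(v,\lambda)\big].
\end{aligned}
$$
Then $\Pr(|M-c|>\delta)\le2\Pr(|M'-c|\ge\delta)$ for all real $c$ and all $\delta>0$.

Fix $m$ and $\sigma$, and condition on the $(U^\mu,y^\mu)$. Let $\mathbf U$ and $\mathbf G$ have rows $U^\mu$ and $G^\mu$. Choose
$$
V=\{\|v\|\le\sigma\},\quad L=\{\|\lambda\|\le1,\ \lambda_\mu\ge0\text{ for silent }\mu\},\quad \psi=\lambda\cdot(\mathbf Um-y).
$$
With $\mathcal I=\prod_\mu I(y^\mu)$, we have $M=\min_{v\in V}\operatorname{dist}(\mathbf Um+\mathbf Gv,\mathcal I)$. In $M'$, it is optimal to point $v$ against $z'$, so
$$
M'=\min_{0\le s\le\sigma}\Phi\big(\operatorname{dist}(\mathbf Um+sz,\mathcal I)-s\|z'\|\big).
$$
After division by $\sqrt N$, the expression being minimized is Lipschitz in $s$, with a constant bounded in probability. The law of large numbers therefore applies uniformly in $s$. Averaging the comparison inequality over the conditioning, we obtain
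$$
M/\sqrt N\to\Phi\big(\sqrt{\alpha\Lambda(m,\sigma)}-\sigma\big).
$$

Let $\sigma_N(m)=\min\{\|v\|:\mathbf Um+\mathbf Gv\in\mathcal I\}$. If $\sigma<\sigma(m)$, the limit above is positive, so $\sigma_N(m)>\sigma$ with probability tending to one. If $\sigma=\sigma(m)$, the residual is $o(\sqrt N)$. The least singular value of $\mathbf G$ exceeds $(1-\sqrt\alpha)\sqrt N/2$ with probability tending to one [12], so a change of size $o(1)$ in $v$ removes this residual. Thus $\sigma_N(m)\to\sigma(m)$.

The vector $m_N$ minimizes the convex function $\|m\|^2+\sigma_N(m)^2$. Pointwise convergence in probability of convex functions is uniform on compact sets, and their minimizers converge when the limit has a unique minimizer [13]. This proves the lemma. ∎

### 2. The held-out drives

**Lemma 2.** *Consider an event built from the condition $y=0$ and finitely many inequalities comparing $d$ with affine functions of $y$. The fraction of pairs $(d^\nu,y^\nu)$ that satisfy it converges to its probability under $(D,Y)$.*

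*Proof.* Let $w_{12}=\sqrt N(m,v)$ be the minimum norm solution without patterns 1 and 2. Eqs. (A1) and (A2) give
$$
\|w_1-w_{12}\|\le|y^2-x^2\cdot w_{12}|\big/\|x^2_\perp\|,
$$
which is bounded in probability by Lemma 1. The vector $w_1-w_{12}$ is independent of $x^1$, so $d^1-x^1\cdot w_{12}\to0$. The same holds for pattern 2.

Put $Z^\nu=G^\nu\cdot v/\|v\|$ for $\nu=1,2$, using any fixed unit vector if $v=0$. The two triples $(U^\nu,y^\nu,Z^\nu)$ are independent copies of $(U,Y,Z)$. By Lemma 1,
$$
d^\nu-(m_*\cdot U^\nu+\sigma_*Z^\nu)\to0 .
$$
Since $\sigma_*>0$, the variable $D$ has a density given $Y$, and equality in any of the comparisons has probability zero. Exchangeability now shows that the fraction has the claimed limiting mean and vanishing variance. ∎

### 3. The range of drives across the ensemble

**Lemma 3.** *Fix $\varepsilon>0$, and let $N$ be large. For each solution space $K'$ of at most $P$ patterns, there is a set of "regular" patterns with the following properties.*

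*(a) An independent pattern (6) is regular with probability $1-o(1/N)$, uniformly in $K'$.*

*(b) If $x$ and $x'$ are regular, possibly equal, and if $N^{-2}\le|\tau|\le N$ and $|\tau'|>(1+\varepsilon)|\tau|$, then $\Delta_{x'}(\tau')>\Delta_x(\tau)$.*

*Proof.* Define the centered ensemble, its support function, and its Gaussian mean width by
$$
B_\ell=\{w-w':w\in K',\ \|w\|^2\le\|w'\|^2+\ell^2\},\qquad
h_\ell(x)=\max_{v\in B_\ell}x\cdot v,\qquad \omega(\ell)=\mathbb E\,h_\ell(\xi).
$$
The set $B_\ell$ is compact and convex, so
$$
\Delta_x(\tau)\le\ell^2\iff-h_\ell(-x)\le\tau\le h_\ell(x). \tag{A4}
$$

By Eq. (A1), $B_\ell$ lies in the ball of radius $\ell$, so $h_\ell$ is $\ell$-Lipschitz. It also contains the ball of radius $\ell$ in the null space of the training patterns, whose dimension is at least $N-P$. Hence $c\ell\le\omega(\ell)\le\ell$ for some $c=c(\alpha)>0$.

For $\ell\le\ell'$, convexity of the squared norm gives $(\ell/\ell')^2B_{\ell'}\subset B_\ell$. Therefore
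$$
h_\ell\le h_{\ell'}\le(\ell'/\ell)^2h_\ell . \tag{A5}
$$
The same inequalities hold for $\omega$, which is thus continuous.

Choose $\delta$ with $(1+\delta)/(1-\delta)=1+\varepsilon$. Call $x$ regular if
$$
(1-\delta)\,\omega(\ell)\le h_\ell(\pm x)\le(1+\delta)\,\omega(\ell)\qquad\text{for all }\ell\in[N^{-2},N^2].
$$
For each $\ell$ and $\eta>0$, Gaussian concentration for Lipschitz functions [12] gives
$$
\Pr\big(|h_\ell(\pm\xi)-\omega(\ell)|>\eta\ell\big)\le2e^{-N\eta^2/2}.
$$
Apply this on a geometric grid of ratio $1+\eta$, which covers the interval with $O(\ln N)$ points. By Eq. (A3), outside a single further event of probability $o(1/N)$, replacing $\xi$ by $x$ changes every $h_\ell$ by at most $\eta\ell$. The relative error on the grid is then at most $2\eta/c$. Between grid points, Eq. (A5) costs a factor of at most $(1+\eta)^2$. Taking $\eta$ small proves (a).

For (b), choose $\ell$ with $(1-\delta)\omega(\ell)=|\tau|$. The bounds on $\omega$ place $\ell$ in $[N^{-2},N^2]$. Then $|\tau|\le h_\ell(\pm x)$ and $|\tau'|>h_\ell(\pm x')$. Eq. (A4) gives $\Delta_x(\tau)\le\ell^2<\Delta_{x'}(\tau')$. ∎

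### 4. Proof of Theorem 3

Lemma 2 gives $T/P\to t$. For a positive response, Eq. (3) with $K'=K_\nu$ becomes
$$
W_{\mathrm{cr},\nu}^2-W_{\min}^2=\Delta_{x^\nu}(-d^\nu)-\Delta_{x^\nu}(y^\nu-d^\nu).
$$
By Lemma 3, this is nonzero and has the sign of $|d^\nu|-|y^\nu-d^\nu|$, which is the sign of $d^\nu-y^\nu/2$. An exception requires that $x^\nu$ be irregular, that one of the two distances lie outside $[N^{-2},N]$, or that the distances agree within a factor $1+\varepsilon$. By the coupling in Lemma 2, the probability of an exception vanishes as $N\to\infty$ and then $\varepsilon\to0$. Markov's inequality shows that the sign rule fails for only $o(P)$ patterns.

Theorem 1 handles the silent patterns. Altogether, $rP+o(P)$ predictions lie strictly above $W_{\min}$, and all of them are correct. Only $o(P)$ correct predictions lie exactly at $W_{\min}$. Since $\Pr(Y=0,D>0)>0$, there is an error exactly at $W_{\min}$ with probability tending to one. Hence $E/P\to r$.

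Because $\sigma_*>0$, we have $0<r<t<1$. The logarithm of Eq. (1), divided by $-P$, is then a Riemann sum converging to $J(r,t)$.

For the other two rankings, fix $u>0$. A positive limiting fraction of the patterns are errors with $d^\nu>u$. The ranking by absolute drive therefore has $E/P\le\Pr(|D|>u)+o(1)$. By Eq. (A2), all but $o(P)$ excess costs lie between $(d^\nu)^2/2$ and $2(d^\nu)^2/(1-\alpha)$. The ranking by excess cost therefore has $E/P\le\Pr(|D|>u\sqrt{1-\alpha}/2)+o(1)$. Letting $u\to\infty$ completes the proof. ∎

### 5. Proof of Theorem 5

(a) Take $K'=K$. A new pattern has $W_{\mathrm{cr}}^2=W_{\min}^2+\Delta_x(-d)$. Given the training data, its drive is distributed as $m_N\cdot U+\|v_N\|Z$. On the event that $(m_N,\|v_N\|)$ is near its limit, a density bound and Chebyshev's inequality show that $|d|\notin[N^{-2},N]$ has probability $O(N^{-2})$. Thus, with probability tending to one, all $P$ new patterns are regular and have drives in this range. Lemma 3(b) applies to every pair.

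(b) Given the training data, the standardized drive $\zeta$ and the teacher's drive are standard bivariate Gaussian. Their correlation tends to $\rho=\cos\theta$, which lies in $(0,1)$ by Eq. (9). Write $\varphi$ for the standard Gaussian density. At correlation $\rho$,
$$
\Pr(\text{error},\,|\zeta|>u)=2\int_u^\infty\varphi(s)\Pr\Big(Z>\frac{\rho s}{\sqrt{1-\rho^2}}\Big)\,ds .
$$
For $u=\sqrt{2c\ln P}$ with fixed $c>0$, Gaussian tail bounds make this probability $P^{-c/(1-\rho^2)+o(1)}$, locally uniformly in $\rho$. Similarly, $\Pr(|\zeta|>u)=P^{-c+o(1)}$.

The new patterns are conditionally independent, so the corresponding counts are binomial. The largest $|\zeta|$ among the errors is therefore
$$
u_*=(1+o(1))\sqrt{2(1-\rho^2)\ln P},
$$
and for $c<1$ there are $P^{1-c+o(1)}$ patterns with $|\zeta|>\sqrt{2c\ln P}$. By (a), $E$ lies between the number with $|\zeta|>(1+\varepsilon)u_*$ and the number with $|\zeta|\ge u_*/(1+\varepsilon)$. Letting $\varepsilon\to0$ gives the exponent $\rho^2$.

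(c) The fitted weights are nonzero, so new drives are almost surely nonzero. Reversing the sign of a new pattern preserves both its distribution and its critical value, and it reverses the prediction. Condition on the new responses and on the new patterns up to sign. The ranking is then fixed, while the predictions are right independently with probability $1/2$. This gives the law of $E$. Given $T$, all arrangements of the correct predictions are equally likely, so Eq. (1) is an exact conditional tail probability. ∎

## APPENDIX B: COMPARING THE TEACHER WITH NOISE

### 1. The teacher equations

Here $U$ is standard Gaussian and $Y=\Phi(U)$. Let $\theta\in(0,\pi)$ satisfy $\cot\theta=m/\sigma$. The region $U<0<mU+\sigma Z$ is a wedge of angle $\theta$ in the $(U,Z)$ plane. Integrating over the half-plane $U>0$ and over this wedge gives
$$
\Lambda=\frac{(1-m)^2+\sigma^2}{2}+\frac{(m^2+\sigma^2)\theta-m\sigma}{2\pi},
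$$
where both terms are nonnegative. The derivatives are
$$
\partial_m\Lambda=m-1+\frac{m\theta-\sigma}\pi,\qquad \partial_\sigma\Lambda=\sigma\Big(1+\frac\theta\pi\Big).
$$
Implicit differentiation of $\sigma^2=\alpha\Lambda$ gives
$$
\sigma\,\frac{d\sigma}{dm}=\frac{\alpha\,\partial_m\Lambda}{2-\alpha(1+\theta/\pi)},
$$
and the denominator is positive. At the optimum, $m+\sigma\,d\sigma/dm=0$, which yields Eq. (9). From now on, $m$ and $\sigma$ denote their optimal values.

The teacher belongs to the solution space. Eq. (A1) therefore gives $w^*\cdot w\ge\|w\|^2$ for the fitted weights $w$. In the limit,
$$
m^2+\sigma^2\le m,\qquad\text{and hence}\qquad\sigma\le\tfrac12. \tag{B1}
$$

### 2. An upper bound for the teacher

The error rate is $q=1-t=\theta/\pi$. The event $0<D<U/2$ is a wedge, so $t-r=\chi/(2\pi)$, where
$$
\chi=\arctan\frac m\sigma+\arctan\frac{1/2-m}\sigma\in(0,\pi).
$$
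The addition formula and Eq. (B1) give
$$
\cot\chi=\frac{2(m^2+\sigma^2)-m}\sigma\le\frac m\sigma=\cot\theta .
$$
Thus $\chi\ge\theta$, and $r\le1-3q/2$. The function $J$ increases with $r$, and evaluating its integral gives
$$
J_{\mathrm{teacher}}\le J(1-\tfrac32q,\,1-q)=H(q)-\kappa q,\qquad \kappa=\ln\frac{3\sqrt3}2<0.96,
$$
where $H(q)=-q\ln q-(1-q)\ln(1-q)$.

Put $\phi=\pi/2-\theta\in(0,\pi/2)$ and $J_0=J(\frac14,\frac12)=\ln2-\kappa/2$. Since $H''\le-4$, we have $H(q)\le\ln2-2\phi^2/\pi^2$. It follows that
$$
\pi\,(J_{\mathrm{teacher}}-J_0)\le\kappa\phi-2\phi^2/\pi. \tag{B2}
$$

We next bound $\phi$ in terms of the noise parameter $\sigma_0$. Write $a=\alpha/2<1/2$, so that $\sigma_0^2=a/(1-3a/2)$. Eqs. (9) and (B1) give $m\le1.16a$, and then
$$
(1-a)\sigma^2\ge a(1-m)^2\ge a(1-1.16a)^2\ge a(1-a)(1-\tfrac32a).
$$
The last step holds because $0.18a-0.1544a^2\ge0$. Thus $a/\sigma\le\sigma_0$. Since also $a\le\sigma_0^2$,
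$$
\phi\le\tan\phi=\frac a\sigma+\frac a\pi\le\sigma_0+\frac{\sigma_0^2}\pi .
$$

The right side of Eq. (B2) is therefore at most $\kappa\sigma_0$. This is immediate if $\phi\le\sigma_0$, and otherwise it follows from $\kappa\sigma_0^2\le2\phi^2$. The right side is also at most its maximum over all $\phi$, which is $\pi\kappa^2/8<\kappa/2$. Setting $\beta=\arctan\min(2\sigma_0,1)\in(0,\pi/4]$, we conclude that
$$
2\pi\,(J_{\mathrm{teacher}}-J_0)\le\kappa\tan\beta. \tag{B3}
$$

### 3. A lower bound for noise, and proof of Theorem 4

By Eq. (8), the noise model has $t=\frac12$ and $r\ge\frac14+\beta/(2\pi)$. The integrand $\ln[(1-s)/(\frac12-s)]$ is positive and convex. At $s=\frac14$, it has value $\ln3$ and slope $8/3$. Integrating its tangent line gives
$$
2\pi\,(J_{\mathrm{noise}}-J_0)\ge\beta\ln3+\frac{2\beta^2}{3\pi}. \tag{B4}
$$

By Eqs. (B3) and (B4), it remains to check that
$$
\ln3+\frac{2\beta}{3\pi}>\kappa\,\frac{\tan\beta}\beta\qquad\text{for }0<\beta\le\frac\pi4 .
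$$
The left side is affine. The right side is convex, because its power series has nonnegative coefficients. It therefore suffices to check the endpoints. As $\beta\to0$, we have $\ln3>1>\kappa$. At $\beta=\pi/4$, we have $\ln3+\frac16>1.26>4\kappa/\pi$. ∎
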